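# CERTIFIED RESOLVING BY SUBSETS: A SHORT PROOF OF THE MULTI-VICTIM GADGET THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that recomputes its strategy inside a subgame of a multiplayer game can move the whole profile away from equilibrium. Anonymous (2026) bounds the damage by a certificate and proves that the smallest certificate is the value of a two-player zero-sum gadget. We give a shorter proof of that theorem, for the same gadget and under the same hypotheses. The certificate charges each opponent a sum of positive parts, and a sum of positive parts is the largest sum over a subset. A pure strategy of the gadget's adversary chooses a seat, such a subset, and a continuation. One expected-payoff computation therefore shows that the certificate and the adversary's best-response value are maxima of the same finite list. The subset form also yields the soundness and convexity of the certificate. With only its payoffs changed, the gadget maximises the resolver's gain under a positive Nash-gap budget in a single solve.

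## 1 INTRODUCTION

Large imperfect-information games are played in two stages. A blueprint is computed in advance, and one seat, the resolver, recomputes its part of it in the subgame that play reaches. With two players and zero-sum payoffs, the terminate-or-follow gadget of Burch et al. (2014) keeps the new strategy from being more exploitable than the old one. With more players, an update can move payoff between opponents and raise their incentives to deviate. Li & Huang (2026) bound this rise for a given update.

Anonymous (2026), which we call the source, makes such a bound the objective of the resolve. Its main structural result, Theorem 1, builds a zero-sum game in which the adversary's best-response value equals the bound. The proof works upward through the gadget. It expresses best responses through sequence-form matrices, alternates maxima with averages, and treats the self branch and victims of zero weight separately. Can the gadget be evaluated in one step?

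It can, if the adversary's pure strategy is fixed first. Only an expectation is then left to compute, and the result is one term of the certificate once the certificate is written as a single maximum.

We make three contributions:

- **We prove the gadget theorem from one payoff formula.** The formula covers every branch, and the proof uses neither sequence form nor backward induction (Theorem 1).
- **We derive the supporting results from the same form.** Soundness needs no spliced best response (Proposition 1), and the linear programs need no duality (Proposition 2).
- **We remove the search from the budgeted problem.** One solve suffices for a positive budget, and halving one parameter suffices for budget zero (Proposition 3).

The source's proof of Theorem 1 is already elementary, so the saving there is in steps and cases. The largest saving in length is in the budgeted problem. No result of the source is assumed.

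## 2 RELATED WORK

**Two-player gadgets.** Burch et al. (2014) introduced the terminate-or-follow choice and the rescaling of payoffs that cancels the normalisation of chance. They and Brown & Sandholm (2017) pay a counterfactual best-response value on termination. Moravčík et al. (2017) and Šustr et al. (2019) relate values in that gadget to values in the original game. Splitting a deviation into a part outside the subgame and independent continuations inside it is standard in this literature, and Proposition 1 uses that split.

**Multiplayer certificates.** Corollaries 2 and 3 of Li & Huang (2026) give the two certificates below, anchored at blueprint values. The versions anchored at best-response values, the multi-victim gadget, and the statements of Theorem 1 and Propositions 1 and 2 belong to the source.

**Incentive constraints as zero-sum games.** The closest precedent for our method is Proposition 3.6 of Zhang et al. (2023), on optimal mediated equilibria. There a deviator names a player, a fair coin decides whether that player may deviate, and payoffs are doubled. The reduction is verified by writing down the expected payoff. We carry that style of proof to the multi-victim gadget using the folklore identity $\sum_k [a_k]_+=\max_F\sum_{k\in F}a_k$, where $[a]_+=\max(a,0)$. Ling & Fang (2022) likewise merge nested maxima into one when resolving correlation plans.

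**Exact penalties.** Proposition 3 is an instance of exact penalisation (Zangwill, 1967; Bertsekas, 1975) and of the stability of linear programs under small perturbations (Mangasarian & Meyer, 1979). Davis et al. (2019) and Zhang et al. (2023, Proposition 3.1) use multiplier thresholds in extensive-form games, and the source bounds its doubling phase by thresholds like ours. Our observation is that the self branch can carry the penalty, after which no further search is needed.

## 3 PRELIMINARIES AND THE SUBSET FORM

**Games and the Nash gap.** Fix a finite extensive-form game with $n\ge2$ seats, chance moves and payoffs $u_p$. A seat's *record* at a history lists its own earlier information sets and actions. We assume perfect recall: the record is constant on each of the seat's information sets. For a behavioural profile $\sigma$, put

$$\mathrm{BRV}_p(\sigma)=\max_{\sigma'_p}u_p(\sigma'_p,\sigma_{-p}),\qquad r_p(\sigma)=\mathrm{BRV}_p(\sigma)-u_p(\sigma),\qquad \mathsf{Gap}(\sigma)=\max_p r_p(\sigma).$$

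Write $u_p(e;\sigma)$ for the expected payoff when play starts at history $e$.

We use two classical facts. Under perfect recall, every behavioural strategy has an outcome-equivalent mixed strategy and conversely (Kuhn, 1953), so best responses may be taken pure. By the minimax theorem (von Neumann, 1928), a finite two-player zero-sum game with perfect recall therefore has a value. It is the minimum, over the minimiser's behavioural strategies, of the maximiser's best-response value.

**Subgames and groups.** Fix a blueprint $\beta$, a resolver $i$ and a public subgame $S$. The set $S$ is closed under continuation, and its minimal histories are its *entries*. Each opponent $j\ne i$ partitions the entries into *groups* according to what it knows there. We need only the following properties, which are part of the source's setting (its Section 3).

- **(P1)** No information set has histories both inside and outside $S$.
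- **(P2)** Opponent $j$ has the same record at all entries of one of its groups.
- **(P3)** Each information set of $j$ inside $S$ lies below a single group of $j$.

Let $P_0(e)$ be the probability of entry $e$ under $\beta$, and let $\omega_j(e)$ be the same product with $j$'s action probabilities left out. A group $\eta$ of $j$ has weight $\omega_\eta=\sum_{e\in\eta}\omega_j(e)$. Let $E_j$ be the set of $j$'s groups of positive weight. Set $E_i=\emptyset$, so that the resolver can be treated like any other seat.

**Resolving.** Let $X$ be the set of $i$'s strategies inside $S$, and let $x_0\in X$ be the blueprint's. Substituting $x$ for $x_0$ gives the profile $\beta^x$. Since play outside $S$ is unchanged,

$$\delta_p(x):=u_p(\beta^x)-u_p(\beta)=\sum_e P_0(e)\big[u_p(e;\beta^x)-u_p(e;\beta)\big].\tag{1}$$

Throughout, $y$ ranges over the pure strategies inside $S$ of the seat under discussion. For $\eta\in E_p$ put

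$$\mathrm{CBV}_p(\eta;x)=\max_y\sum_{e\in\eta}\frac{\omega_p(e)}{\omega_\eta}\,u_p(e;y,\beta^x_{-p}),\qquad \mathrm{CBV}^0_p(\eta)=\mathrm{CBV}_p(\eta;x_0).$$

**Definition 1** (Deficit and certificate)**.** For $\kappa\in\mathbb R^n$,

$$K_p(x)=\sum_{\eta\in E_p}\omega_\eta\big[\mathrm{CBV}_p(\eta;x)-\mathrm{CBV}^0_p(\eta)\big]_+,\qquad C_\kappa(x)=\max_p\big[\kappa_p-\delta_p(x)+K_p(x)\big].$$

Since $K_i=0$, the choice $\kappa_p=r_p(\beta)-\mathsf{Gap}(\beta)$ gives the source's anchored certificate $C_{\rm anc}$. The choice $\kappa=0$ gives its $C_{\rm raw}$.

**The subset form.** For a set of groups $F\subseteq E_p$, define the *margin*

$$m_F(x,y)=\sum_{\eta\in F}\sum_{e\in\eta}\omega_p(e)\big[u_p(e;y,\beta^x_{-p})-\mathrm{CBV}^0_p(\eta)\big].$$

**Lemma 1** (Subset form)**.** *For every seat $p$, every $F\subseteq E_p$ and every $x\in X$,*

$$\max_y m_F(x,y)=\sum_{\eta\in F}\omega_\eta\big[\mathrm{CBV}_p(\eta;x)-\mathrm{CBV}^0_p(\eta)\big].$$

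*Consequently $K_p(x)=\max_{F,y}m_F(x,y)$.*

*Proof.* By (P3), different groups depend on disjoint coordinates of $y$, so they can be maximised separately. The best $F$ keeps the positive terms. □

Theorem 1 needs only this lemma. The next result explains why the certificate is worth minimising.

**Proposition 1** (Soundness)**.** *For every $x\in X$,* $\ \mathsf{Gap}(\beta^x)-\mathsf{Gap}(\beta)\le C_{\rm anc}(x)\le C_{\rm raw}(x)$.

*Proof.* By (P1), a pure strategy of opponent $j$ is a pair $(s,y)$ of choices outside and inside $S$. By (P2), $s$ is consistent with all entries of a group or with none. Let $F(s)\subseteq E_j$ be the groups with which it is consistent. The pair earns $o(s)+m_{F(s)}(x,y)$, where $o(s)$ is the contribution of the leaves outside $S$ plus $\sum_{\eta\in F(s)}\omega_\eta\mathrm{CBV}^0_j(\eta)$. The term $o(s)$ depends on neither $x$ nor $y$, and

$$\mathrm{BRV}_j(\beta^x)=\max_s\Big[o(s)+\max_y m_{F(s)}(x,y)\Big].\tag{2}$$

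By Lemma 1, the inner maximum is zero at $x_0$ and at most $K_j(x)$ in general. Thus $\mathrm{BRV}_j(\beta^x)\le\mathrm{BRV}_j(\beta)+K_j(x)$. The resolver's best-response value does not depend on $x$. Hence $r_p(\beta^x)\le r_p(\beta)-\delta_p(x)+K_p(x)$ for every $p$, which gives the first inequality. The second follows from $r_p(\beta)\le\mathsf{Gap}(\beta)$. □

## 4 THE GADGET: ONE PAYOFF FORMULA

**The construction.** We restate the source's gadget, denoted $\Gamma_\kappa$. All payoffs are paid by the resolver to an adversary, who begins by naming a seat $p$. The choice $p=i$ is the *self branch*. A fair coin then selects one of the two parts below, whose payoffs are doubled. If $E_p=\emptyset$, the payoff part is played with no coin and no doubling. Finally, $\kappa_p$ is added at every leaf of the branch.

- *Margin part.* Chance draws $\eta\in E_p$ with probability $\omega_\eta/\Omega_p$, where $\Omega_p=\sum_{\eta\in E_p}\omega_\eta$. The adversary either *terminates*, for payoff $0$, or *follows*. If it follows, chance draws $e\in\eta$ with probability $\omega_p(e)/\omega_\eta$, and the game is played from $e$ with the adversary in seat $p$. Leaf $z$ pays $\Omega_p[u_p(z)-\mathrm{CBV}^0_p(\eta)]$.
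- *Payoff part.* Chance draws entry $e$ with probability $P_0(e)$, and with the remaining probability ends the part with payoff $0$. The game is played from $e$, and leaf $z$ pays $u_p(e;\beta)-u_p(z)$.

In both parts the resolver occupies seat $i$, and chance plays $\beta$ for every unoccupied seat. The resolver observes only its original information set, so its strategy set is $X$. The adversary observes $(p,\eta)$ when deciding whether to follow, and $(p,\eta,I)$ when moving at an original information set $I$.

**Theorem 1** (Gadget)**.** *For every $\kappa\in\mathbb R^n$, $\Gamma_\kappa$ is a two-player zero-sum extensive-form game with perfect recall. Against each $x\in X$, the adversary's best-response value is $C_\kappa(x)$. The value of the game is $\min_{x\in X}C_\kappa(x)$. In particular, this holds for $C_{\rm anc}$ and for $C_{\rm raw}$.*

*Proof.* The game is zero-sum by definition. At a copy of an information set $I$, the mover's record is the part inside $S$ of its original record at $I$, preceded for the adversary by "name $p$, follow at $\eta$". At $(p,\eta)$ the record is "name $p$". By (P1) and perfect recall in the original game, the mover's observation determines its record, so recall is perfect.

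Up to choices it never faces, a pure strategy of the adversary is a triple $(p,F,y)$: the seat it names, the set $F\subseteq E_p$ at which it follows, and its moves inside $S$. By (P3) these moves form a single $y$, and every triple occurs. Against $x$, the triple earns

$$\kappa_p-\delta_p(x)+m_F(x,y).\tag{3}$$

Indeed, the coin cancels the doubling, the payoff part is the negative of (1), and each followed entry carries the weight $\frac{\omega_\eta}{\Omega_p}\cdot\frac{\omega_p(e)}{\omega_\eta}\cdot\Omega_p=\omega_p(e)$. By Lemma 1, the maximum of (3) over all triples is $C_\kappa(x)$. The minimax theorem gives the value. □

Formulas (2) and (3) contain the same margin. In the real game, an opponent's earlier play determines $F$. In the gadget, the adversary chooses $F$ freely.

**The two-sided variant.** Let $\widetilde K_j(x)=\max_y m_{E_j}(x,y)$, which by Lemma 1 is the deficit without positive parts. Deleting *terminate* from branch $j$ forces $F=E_j$ in (3), so Theorem 1 then holds with $\widetilde K_j$ in place of $K_j$. If $j$ never moves on a path into $S$, then $F(s)=E_j$ for all $s$, and (2) gives $\mathrm{BRV}_j(\beta^x)-\mathrm{BRV}_j(\beta)=\widetilde K_j(x)$. This is the source's exact-shift identity.

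**The linear programs.** From here on, represent $x$ in sequence form: each resolver move receives the product of the resolver's action probabilities inside $S$, up to and including that move. Under perfect recall these vectors form a polytope, described by non-negativity and one linear equation per information set. With all other play fixed, each leaf probability is affine in $x$ (Koller et al., 1996).

**Proposition 2** (Convexity)**.** *The functions $K_p$ and $C_\kappa$ are convex and piecewise linear on $X$. The problems*

$$\min_{x\in X}C_{\rm anc}(x)\qquad\text{and}\qquad\max_{x\in X}\{\delta_i(x):C_{\rm anc}(x)\le\tau\}$$

*are linear programs, feasible for all $\tau\ge0$. Their numbers of variables and constraints are linear in the total number of seats, groups and moves (information set and action pairs) inside $S$.*

*Proof.* Each $\delta_p$ and each $m_F(\cdot,y)$ is affine. By Lemma 1, $K_p$ and $C_\kappa$ are therefore maxima of finitely many affine functions, and both problems are linear programs. They are feasible because $C_{\rm anc}(x_0)=0$. Appendix A.1 gives a formulation of the stated size. □

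## 5 THE BUDGET: ONE TILTED GADGET

We call the second problem of Proposition 2 the *budgeted program*. The source recovers its solution from penalised gadgets by doubling a multiplier, running a secant search over vertex solutions, and interpolating between two of them. We place the budget in the self branch instead.

**Tilting the payoffs.** Fix $\tau\ge0$ and $\varepsilon>0$, and take the anchored constants $\kappa_p=r_p(\beta)-\mathsf{Gap}(\beta)\le0$. Keep the tree of $\Gamma_\kappa$. In each opponent's payoff part, replace $u_j$ by $u_j+\varepsilon u_i$. In the self branch, replace $u_i$ by $\varepsilon u_i$ and $\kappa_i$ by $\tau$. Identity (1) holds for any payoff function, so the proof of Theorem 1 gives the best-response value

$$\Phi(x)=\max\big(\tau,B(x)\big)-\varepsilon\delta_i(x),\qquad B(x)=\max_{j\ne i}\big[\kappa_j-\delta_j(x)+K_j(x)\big].$$

The resolver's optimal strategies in this *tilted gadget* are the minimisers of $\Phi$. The function $B$ is convex and piecewise linear with $B(x_0)\le0$, and $\delta_i\le r_i(\beta)$ on $X$.

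**Proposition 3** (Budget)**.** *Let $x$ be any optimal resolver strategy in the tilted gadget.*

1. *If $B(x)\le\tau$, then $x$ solves the budgeted program.*
2. *If $\varepsilon\,r_i(\beta)\le\tau$, then $B(x)\le\tau$.*
3. *If $\tau=0$, then $B(x)\le0$ whenever $\varepsilon$ is below a positive threshold that depends only on the instance.*

*Proof.* *Part 1.* On the set $\{B\le\tau\}$ we have $\Phi=\tau-\varepsilon\delta_i$, so $x$ maximises $\delta_i$ there. This set contains every feasible point of the budgeted program, including $x_0$. Hence $\delta_i(x)\ge0$, so $\kappa_i-\delta_i(x)\le0$ and $x$ is itself feasible.

*Part 2.* Suppose $t=B(x)>\tau$, and put $x'=x_0+(\tau/t)(x-x_0)$. Convexity gives $B(x')\le\tau$, and $\delta_i(x')=(\tau/t)\delta_i(x)$. Since $\varepsilon\delta_i(x)\le\tau<t$,

$$\Phi(x)-\Phi(x')=(t-\tau)\big(1-\varepsilon\delta_i(x)/t\big)>0,$$

which contradicts optimality.

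*Part 3.* Fix $T>\max_X[B]_+$. The point $(x,[B(x)]_+)$ minimises $t-\varepsilon\delta_i(w)$ over the polytope $\{(w,t):w\in X,\ [B(w)]_+\le t\le T\}$, which does not depend on $\varepsilon$. Let $\gamma$ be the least positive value of $t$ at a vertex. If $\varepsilon\,r_i(\beta)<\gamma$, every vertex with $t>0$ has positive objective, while $(x_0,0)$ has objective zero. Every minimiser is a convex combination of optimal vertices, so it has $t=0$. □

For $\tau>0$, one exact solve suffices, with $\varepsilon$ chosen from the known gain $r_i(\beta)$. For $\tau=0$, halve $\varepsilon$ until the returned strategy satisfies $B(x)\le0$. Part 3 shows that this stops, and Part 1 shows that the output is optimal. The solver need not return a vertex.

## 6 CONCLUSION

The terms of the certificate, written as a single maximum, are the payoffs of the adversary's pure strategies. This proves the gadget theorem at full strength, including its raw and two-sided forms. The same representation gives soundness, convexity and a direct solution of the budgeted program. The source's other numbered theorem, the cap identity, already has a two-line proof, which we record in Appendix A.2 and do not improve. We do not treat its gap decomposition or round-robin dynamics.

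## A PROOFS

### A.1 The size bound in Proposition 2

Let $I$ range over the adversary's information sets in $\Gamma_\kappa$, and let $I_0$ be the root. Let $N(I,a)$ be the information sets whose record ends with the move $(I,a)$. By perfect recall, this arranges the information sets in a tree.

For each leaf, multiply its payoff by the probabilities of the chance and resolver moves leading to it. Let $b_{Ia}(x)$ be the sum of these products over the leaves whose last adversary move is $(I,a)$. It is affine in $x$. A pure strategy earns the sum of $b_{Ia}(x)$ over the moves it reaches and makes in the tree.

Let $v^*_I$ be the largest such sum starting from $I$. Sibling subtrees share no information set, so

$$v^*_I=\max_a\Big[b_{Ia}(x)+\sum_{I'\in N(I,a)}v^*_{I'}\Big].$$

Theorem 1 gives $v^*_{I_0}=C_\kappa(x)$. Now consider the linear system

$$v_I\ \ge\ b_{Ia}(x)+\sum_{I'\in N(I,a)}v_{I'}\qquad\text{for every move }(I,a).\tag{4}$$

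The vector $v^*$ solves (4), and induction from the bottom of the tree shows that every solution satisfies $v\ge v^*$. Thus $C_\kappa(x)\le t$ exactly when (4) has a solution with $v_{I_0}\le t$.

Subject to $x\in X$ and (4), the first program minimises $v_{I_0}$, and the second maximises $\delta_i(x)$ with $v_{I_0}\le\tau$. Besides $x$, there is one variable for the root, one per group, and at most one per opponent information set inside $S$. System (4) has $n$ inequalities at the root, two per group, and at most one per opponent move inside $S$. □

### A.2 The cap identity

This is the source's argument for its Theorem 2, written as an equality. Put $s_j=\mathsf{Gap}(\beta)-r_j(\beta)$ and $D_j=\mathrm{BRV}_j(\beta^x)-\mathrm{BRV}_j(\beta)$, so that $r_j(\beta^x)=r_j(\beta)+D_j-\delta_j$. In a constant-sum game $\sum_p\delta_p=0$, and therefore

$$(n-1)\tau+\sum_{j\ne i}(s_j-D_j)-\delta_i=\sum_{j\ne i}\big[\mathsf{Gap}(\beta)+\tau-r_j(\beta^x)\big].$$

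If $\mathsf{Gap}(\beta^x)\le\mathsf{Gap}(\beta)+\tau$, every term on the right is non-negative. Hence $\delta_i\le(n-1)\tau+\sum_{j\ne i}(s_j-D_j)$, with equality exactly when $r_j(\beta^x)=\mathsf{Gap}(\beta)+\tau$ for all $j\ne i$. □
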